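# Abstraction size for linear stochastic systems: A backward compensator approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of provably correct control of a stochastic system is governed by the size of its finite abstraction. We determine, up to powers of $\log(1/\delta)$, how many states are needed for a small output deviation $\epsilon$ and a small probability deviation $\delta$ per step. We consider stable, observable linear Gaussian systems that are controllable from the noise. The minimum is taken over all couplings and all finite Markov decision processes whose strategies can be refined without changing the inputs. For a nondegenerate Gaussian initial state and $\delta\le\epsilon^2$, the answer is $\epsilon^{-\kappa}$, where $\kappa$ is given by the zero structure of the noise-to-output channel. Zeros on the unit circle can make $\kappa$ fractional. For generic systems with more noise channels than outputs, $\kappa$ is the number of outputs, whereas $(\epsilon,\delta)$-simulation relations cannot achieve an exponent below the state dimension. We also find the whole trade-off between $\epsilon$ and $\delta$ when no zero lies on the unit circle, and the exponent for a fixed initial state when $\delta\le\epsilon^2$.

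## 1 Introduction

Controllers for vehicles, buildings and energy networks must often come with a guarantee on the probability that a temporal logic specification is met. A common way to obtain one is to design a strategy for a finite Markov decision process (MDP) and refine it to the continuous-state model (Abate et al. 2010, Haesaert & Soudjani 2021). The finite model is usually a grid, so its size grows as the inverse accuracy raised to the state dimension.

The accuracy is commonly certified by an $(\epsilon,\delta)$-stochastic simulation relation (Haesaert et al. 2017). Van Huijgevoort & Haesaert (2020) showed that the coupling underlying such a relation can be designed. Their coupling compensator uses the difference between two disturbances as a control input for the abstraction error, and thereby trades output deviation against probability deviation. Their conditions are sufficient ones. They leave open how much the best coupling can gain, and which property of the system decides this.

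Other ways to reduce the computational load include multi-layered relations (van Huijgevoort & Haesaert 2021), compositional constructions (Lavaei et al. 2021) and abstractions built from input sequences (Zamani et al. 2016). Engelaar et al. (2023) use a Kalman filter to discard information before abstracting. Less is known about fundamental limits. Gracia & Lahijanian (2026) give conditions under which uncertain MDP abstractions converge, and Delimpaltadakis & Gleizer (2025) prove rate-distortion lower bounds for autonomous deterministic systems. We know of no earlier matching bounds for the stochastic control problem treated here.

This work gives such bounds for stable linear Gaussian systems whose noise-to-output channel is controllable and observable, with inputs preserved by the refinement (Section 3). The upper bounds come from running the compensator backward in time, which replaces the controlled-invariant set by an invariant error distribution (Section 4). The lower bounds use only the guarantee that an abstraction has to deliver, and assume no grid, relation or causal coupling (Section 5). We then evaluate the exponents on examples (Section 6).

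## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\varphi_V$ for the density of $\mathcal N(0,V)$. The notation $a\lesssim b$ means $a\le cb$ for a constant $c$ that depends only on the model. For matrices it refers to the semidefinite order. Throughout, $\epsilon$ and $\delta$ are positive and below a threshold that depends only on the model, and
$$\ell:=\sqrt{\log(1/\delta)}.$$

**Model.** We consider
$$M:\quad x_{t+1}=Ax_t+Bu_t+B_ww_t,\qquad y_t=Cx_t, \tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb U$, $y_t\in\mathbb R^p$ and i.i.d. disturbances $w_t\sim\mathcal N(0,I_d)$ independent of $x_0$. Without loss of generality, $B_w$ has full column rank and $C$ has full row rank. We set $W:=B_wB_w^\top$. A controller chooses $u_t$, possibly at random, from the present state and the past.

**Assumption 1.** The matrix $A$ is Schur stable, $(A,B_w)$ is controllable and $(A,C)$ is observable. The set $\mathbb U$ is finite and contains $0$ and at least one other input.

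**Zero structure.** Let $B_w^\perp$ have full row rank and kernel $\operatorname{im}B_w$. Write $x=C^\dagger y+E\xi$, where $CC^\dagger=I$ and the columns of $E$ are a basis of $\ker C$. With zero input, the noise can move $x$ to $x^+$ exactly when
$$B_w^\perp(x^+-Ax)=0. \tag{2}$$
Choose $B_w^\perp$ and $E$ so that the pencil $B_w^\perp(zI-A)E$ is in Kronecker form (Gantmacher 1959, Ch. XII). Up to terms linear in $(y,y^+)$, the rows of (2) that involve $\xi$ or $\xi^+$ then split into blocks. A block has coordinates $\xi_1,\dots,\xi_k$ and is of one of three types.

- A *zero block* with eigenvalue $\lambda$ has $\xi_1^+=\lambda\xi_1$ and $\xi_j^+=\lambda\xi_j+\xi_{j-1}$ for $j\ge2$. We abbreviate this as $\xi^+=J\xi$.
- A *free chain* has $\xi_j^+=\xi_{j-1}$ for $j\ge2$, and possibly $\xi_k=0$, with $\xi_1^+$ unconstrained. These are the right singular and the infinite blocks.
- A *locked chain* has $\xi_j^+=\xi_{j-1}$ for $j\ge2$, as well as $\xi_1^+=0$ and $\xi_k=0$. These are the left singular blocks.

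The eigenvalues $\lambda$ are the zeros of the noise-to-output channel $C(zI-A)^{-1}B_w$ (Karcanias & Kouvaritakis 1979). There are no locked chains if this transfer matrix has full row normal rank. We use complex coordinates only for zero blocks on the unit circle, with conjugate bases for conjugate blocks.

Let $n_{\rm lock}$ be the total length of the locked chains, and $n_{\rm in}$ the number of zeros with $|\lambda|<1$, counted with multiplicity. Let $k_1,k_2,\dots$ be the sizes of the complex zero blocks with $|\lambda|=1$. We define
$$\kappa:=p+n_{\rm lock}+n_{\rm in}+\sum_b\frac{k_b(k_b+1)}{2k_b+1}\ \le\ n. \tag{3}$$

## 3 Abstraction size: Problem statement and approach

**Problem statement.** An abstraction $\hat M$ is a finite, time-invariant MDP with states $q$, an initial distribution, action set $\mathbb U$ and outputs $\hat y_t=\hat h(q_t)\in\mathbb R^p$. Its strategies may depend on the whole abstract history. As in van Huijgevoort & Haesaert (2020, Sec. 4), the interface is $u=\hat u$.

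**Definition 2 (Sound abstraction).** The abstraction $\hat M$ is *$(\epsilon,\delta)$-sound* if, for every strategy of $\hat M$ and every horizon $T$, there are a controller for $M$ and a coupling of the two closed loops such that
$$\mathbb P\big(u_t=\hat u_t\text{ and }|y_t-\hat y_t|\le\epsilon\text{ for all }0\le t<T\big)\ge1-T\delta .$$

Any property of the abstract traces of length $T$ then carries over to $M$, after enlarging it by $\epsilon$ and at a cost of $T\delta$ in probability. The usual way to certify this is the following.

**Definition 3 (Simulation relation; Haesaert et al. 2017).** A measurable relation $\mathscr R$ between abstract and concrete states is an *$(\epsilon,\delta)$-simulation relation* if

1. the initial laws have a coupling that gives $\mathscr R$ probability at least $1-\delta$,
2. $|Cx-\hat h(q)|\le\epsilon$ for all $(q,x)\in\mathscr R$, and
3. for all $(q,x)\in\mathscr R$ and $u\in\mathbb U$, a measurable coupling kernel keeps the successors in $\mathscr R$ with probability at least $1-\delta$.

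Running these kernels shows that such an abstraction is sound.

**Problem 4.** Determine the least number of states $N^*(\epsilon,\delta)$ of an $(\epsilon,\delta)$-sound abstraction of $M$.

Our main result solves this problem in terms of the zero structure.

**Theorem 5.** *Let Assumption 1 hold and let $x_0\sim\mathcal N(\bar x_0,\Sigma_0)$ with $\Sigma_0\succ0$.*

*(a) If $\delta\le\epsilon^2$, then*
$$\epsilon^{-\kappa}\lesssim N^*(\epsilon,\delta)\lesssim\ell^{3n}\epsilon^{-\kappa}.$$

*(b) If no zero lies on the unit circle, then for all small $\epsilon$ and $\delta$*
$$\ell^{-3n}\lesssim N^*(\epsilon,\delta)\;\epsilon^{\,p+n_{\rm lock}}\max(\epsilon,\delta)^{n_{\rm in}}\lesssim\ell^{3n}.$$

In the setting of part (b), a larger $\delta$ buys a polynomial saving exactly when the channel has minimum-phase zeros.

A fixed initial state can cost more, because the first outputs then reveal more about the state. Let $\mathcal R_t$ be the set of states that the compensator dynamics
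$$e^+=Ae+B_w\gamma \tag{4}$$
can reach from $0$ in $t$ steps. Let $\mathcal H_t\subseteq\mathcal R_t$ be the set of those reachable with $Ce=0$ at every step, including the last.

**Theorem 6.** *Let Assumption 1 hold, let $x_0$ be fixed and let $\delta\le\epsilon^2$. Then*
$$\epsilon^{-\kappa_0}\lesssim N^*(\epsilon,\delta)\lesssim\ell^{3n}\epsilon^{-\kappa_0},\qquad \kappa_0:=\max_{1\le t\le n}(\dim\mathcal R_t-\dim\mathcal H_t).$$

When $\delta\le\epsilon$, simulation relations cannot reach an exponent below $n$, whatever the coupling.

**Theorem 7.** *Let Assumption 1 hold, with $x_0$ fixed or Gaussian. Every abstraction that admits an $(\epsilon,\delta)$-simulation relation has $\gtrsim(\epsilon+\delta)^{-n}$ states.*

The upper bounds are proven in Appendix C, the lower bounds in Appendix E, and Theorem 7 in Appendix F.

**A backward compensator approach.** On the span of the zero blocks, (2) gives a linear map $F$ with
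$$Ae+B_wFe=Je,\qquad Ce=0. \tag{5}$$
Let $\mathcal V_-$ be the span of the zero blocks with $|\lambda|<1$. On $\mathcal V_-$, the coupling compensator $\gamma=Fe$ removes an error without showing it at the output. Its cost in probability is proportional to $|e|$.

Let $\mathcal V_+$ be the span of the free chains and of the zero blocks with $|\lambda|>1$. On $\mathcal V_+$ we can solve (4) for the *previous* error:
$$e=A\Phi e+B_w\Gamma e,\qquad Ce=0, \tag{6}$$
with $\Phi:\mathcal V_+\to\mathcal V_+$ Schur stable. Indeed, take $\Phi=J^{-1}$ on a zero block and $\Phi(\xi_1,\dots,\xi_k)=(\xi_2,\dots,\xi_k,0)$ on a free chain. We call $(\Phi,\Gamma)$ a *backward compensator*. It says that past noise could have produced any error in $\mathcal V_+$ without affecting the output. The abstraction can therefore stay uncertain about this error. The next definition quantifies how much uncertainty can be sustained.

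**Definition 8 (Certificate).** A pair of symmetric matrices $(P,H)$ is a *certificate at level $\sigma$* if
$$0\preceq H\preceq P,\qquad P+H\preceq APA^\top+W,\qquad CPC^\top\preceq\sigma^2I. \tag{7}$$

Here $P$ will be the covariance of the error and $H$ the shape of a grid cell. The middle inequality points in the opposite direction to the Lyapunov inequality of an invariant set.

## 4 Backward compensator for finite abstractions

**Finite-state abstraction $\hat M$.** Put $\alpha:=\delta/8$ and $s:=c_0\ell$, with the constant $c_0$ so large that
$$\sum_{j\in\mathbb Z^n\setminus\{0\}}e^{-\pi^2s^2|j|^2}\le\alpha,\qquad 2^{n/2}e^{-s^2/4}\le\alpha. \tag{8}$$
Let $0\prec H\preceq P$ and $H\preceq Q$. Take any square $G$ with $GG^\top=H$, and let $\mathbb L:=s^{-1}G\mathbb Z^n$ have cell volume $v$. For $a\in\mathbb R^n$ and $q\in\mathbb L$ with $|Q^{-1/2}(q-a)|\le s$, define
$$\pi(q|a):=\frac{v\,\varphi_Q(q-a)}{1+\alpha},\qquad \varrho(q|x,a):=\frac{\pi(q|a)\,\varphi_P(x-q)}{\varphi_{P+Q}(x-a)}. \tag{9}$$
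Both are zero for other $q$. Any missing mass is assigned to an absorbing sink.

**Lemma 9.** *We have $1-3\alpha\le\sum_q\pi(q|a)\le1$ and $\sum_q\varrho(q|x,a)\le1$. If $x\sim\mathcal N(a,P+Q)$ and $q$ is drawn from $\varrho(\cdot|x,a)$, then $q$ has law $\pi(\cdot|a)$. Given any $q$ other than the sink, $x\sim\mathcal N(q,P)$.*

For a certificate we take $Q:=APA^\top+W-P$. The abstract transition law is $\pi(\cdot|Aq+Bu)$. The refined controller measures $x_{t+1}$ and updates its copy of the abstract state by sampling from $\varrho(\cdot|x_{t+1},Aq_t+Bu_t)$.

**Theorem 10.** *Under the hypotheses of Theorem 5, let $(P,H)$ be a certificate at level $\epsilon/s$ with $H\succ0$ and $2P\preceq\Sigma_0$. Then there is an $(\epsilon,\delta/2)$-sound abstraction with $\lesssim\ell^{2n}(\det H)^{-1/2}$ states.*

Both results are proven in Appendix A.

**Computation of the certificate.** Maximizing $\log\det H$ subject to (7) and $2P\preceq\Sigma_0$ is a convex problem. The next lemma, proven in Appendix B, bounds its value. By Theorem 5(a), this convex problem therefore yields abstractions of optimal size, up to logarithmic factors, when $\delta\le\epsilon^2$.

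**Lemma 11.** *For every small $\sigma>0$ there is a certificate at level $\sigma$ with $2P\preceq\Sigma_0$ and $(\det H)^{1/2}\gtrsim\sigma^\kappa$. If no zero lies on the unit circle, $H$ can be taken diagonal in the coordinates $(y,\xi)$, with entries of order $1$ on $\mathcal V_+$ and of order $\sigma^2$ elsewhere.*

**Comparison to available methods.** Definition 3 requires the abstract transition to be matched from each related state $x$ separately. Our construction matches it only on average over $x\sim\mathcal N(q,P)$, which is enough for soundness.

This is an intertwining of Markov kernels (Rogers & Pitman 1981), and the sampling rule $\varrho$ follows Diaconis & Fill (1990). The lattice estimate is the smoothing property of Gaussians (Micciancio & Regev 2007). Reading the abstract state as a filter estimate is shared with Engelaar et al. (2023), and inequalities of the type (7) are familiar from stochastic realization theory (Lindquist & Picci 2015). It is classical that non-minimum-phase zeros limit the accuracy of filters (Kwakernaak & Sivan 1972). Here that limitation saves states.

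Soundness is one-sided, and an abstract strategy sees less than the full state. Output feedback remains available: any such law can be applied to $\hat y$, and its refinement is the same law acting on $M$ with a measurement error of at most $\epsilon$, outside the failure event. We do not claim that $\hat M$ reproduces every state-feedback controller.

## 5 Lower bounds for arbitrary abstractions

Fix a sound abstraction with $N$ states and a horizon $T\ge n$ with $T\delta\ell^2\le1$. Put
$$\eta:=\epsilon+T\delta\ell .$$
In this section $x_t,y_t$ denote the response of $M$ to the zero input, $q_t$ is the abstract chain under the zero input, and $\mathcal F_t:=\sigma(q_0,\dots,q_t)$. Soundness couples these processes so that $|y_t-\hat y_t|\le\epsilon$ for all $t\le T+n$, outside a failure event of probability at most $3T\delta$.

By stability there is a radius $R\lesssim\ell$ with $\mathbb E(|y_t|-R)_+\le\delta$ for all $t$. Let $\bar y_t$ be the projection of $\hat y_t$ onto the ball of radius $R$. Then $|\bar y_t-y_t|\le\epsilon+(|y_t|-R)_+$ outside the failure event, and always $|\bar y_t|+|y_t|\le2R+(|y_t|-R)_+$. Hence, for $t\le T+n$,
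$$\mathbb E|\bar y_t-y_t|\lesssim\eta,\qquad \mathbb E|\bar y_t|^2\lesssim1. \tag{10}$$

**A one-bit test.** The coupling in Definition 2 need not be causal. However, a strategy can announce one bit about its state through its input, and no controller for $M$ can announce anything about future noise. Call an affine function of the output sequence *tame* if the absolute values of its coefficients have a sum $\lesssim1$.

**Lemma 12.** *Let $t\le T$ and let $f$ be a tame function of $y_0,\dots,y_{t+n}$. Suppose that $f(y)$ is a linear function of $w_t,w_{t+1},\dots$ plus a remainder of first absolute moment $\lesssim\eta$. Then*
$$\mathbb E\big|\mathbb E[f(\bar y)\mid\mathcal F_t]\big|\lesssim\eta .$$

**The state implied by an abstraction.** Let $O_t(y)$ be a fixed left inverse of the observability matrix applied to $(y_t,\dots,y_{t+n-1})$. Then $O_t(y)-x_t$ is linear in $w_t,w_{t+1},\dots$. Define
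$$m_t:=\mathbb E[O_t(\bar y)\mid\mathcal F_t],\qquad e_t:=m_t-x_t .$$
By the Markov property, $m_t$ is a function of $q_t$, so it takes at most $N$ values.

Suppose that a coordinate $c^\top x_t$ equals a tame function $f$ of $y_0,\dots,y_t$, up to a remainder of first absolute moment $\lesssim\eta$. Lemma 12 applied to $c^\top O_t-f$, together with (10), gives
$$\mathbb E|c^\top e_t|\lesssim\eta. \tag{11}$$
This covers the output coordinates for all $t\le T$. By iterating (2), it also covers the locked coordinates for $t\ge n$, and the minimum-phase coordinates as soon as $\|J^t|_{\mathcal V_-}\|\le\eta$.

Lemma 12 applied to $O_{t+1}-AO_t$ gives, for $t\le T$,
$$m_{t+1}=Am_t+\zeta_{t+1}+\rho_t,\qquad \mathbb E|\rho_t|\lesssim\eta,\qquad \mathbb E|\zeta_{t+1}|^2\lesssim1, \tag{12}$$
where $\zeta_{t+1}:=m_{t+1}-\mathbb E[m_{t+1}\mid\mathcal F_t]$ is a martingale difference.

**Zeros on the unit circle.** Along these zeros, the error is constrained through its increments.

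**Lemma 13.** *Let $\delta\le\epsilon^2$, $T_1:=\lceil\epsilon^{-2/3}\rceil$ and $T:=5T_1$. Consider a zero block of size $k$ with $|\lambda|=1$ and coordinates $\xi$. Put $L:=\epsilon^{-2/(2k+1)}$ and $r_t:=\xi(e_{t+1})-J\xi(e_t)$. Then*
$$\sum_{T_1\le t<2T_1}\mathbb E\,\big|r_{t,j}/L^{\,j-k-1}\big|^{1/2}\lesssim T_1,\qquad j=1,\dots,k .$$

The product of the scales $L^{j-k-1}$ is $\epsilon^{k(k+1)/(2k+1)}$, which accounts for the last term of (3). Both lemmas are proven in Appendix D.

## 6 Case studies

We evaluate the exponents for $\delta\le\epsilon^2$.

**A moving zero.** Let $x_t=(w_{t-1},w_{t-2})$ under zero input, and $y_t=w_{t-1}-bw_{t-2}$ with $b\ne0$. The only zero is $b$, and the optimal exponents are as follows.

| | $\lvert b\rvert<1$ | $\lvert b\rvert=1$ | $\lvert b\rvert>1$ |
|---|---|---|---|
| Simulation relations | $2$ | $2$ | $2$ |
| Sound, fixed $x_0$ | $2$ | $2$ | $2$ |
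| Sound, nondegenerate Gaussian $x_0$ | $2$ | $5/3$ | $1$ |

The values $b$ and $1/b$ give the same stationary output law up to scale. The size needed for control is therefore not determined by the output spectrum. For the channel $(z-1)^k/z^{k+1}$ with $k=1,2,3$, formula (3) gives $\kappa=5/3,\ 11/5,\ 19/7$.

**More noise channels than outputs.** For $d>p$, a generic channel has full row normal rank and no zeros (Davison & Wang 1974). Hence $\kappa=p$, whatever the state dimension.

For a fixed initial state, $\dim\mathcal R_t-\dim\mathcal H_t\le pt$, and this difference cannot increase once $\mathcal R_t=\mathbb R^n$. So $\kappa_0$ is at most $p$ times the controllability index of $(A,B_w)$.

As an example, take $n=7$, $d=6$ and $p=1$, the dimensions of the building benchmark in van Huijgevoort & Haesaert (2020). A generic stable system of these dimensions has $\kappa=1$ and $\kappa_0\le2$, while simulation relations need exponent $7$.

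**Full-state output.** If $C=I$, as in the car parking examples of that paper, then $\kappa=\kappa_0=n$. In this case no sound abstraction improves on the exponent of a grid.

## 7 Conclusion and discussion

Under Assumption 1 and with a nondegenerate Gaussian initial state, the zero structure of the noise-to-output channel determines the size of the smallest input-preserving sound abstraction, in the regimes of Theorem 5. The forward compensator is the appropriate tool for minimum-phase zeros. The backward compensator handles free chains and zeros outside the unit circle at a logarithmic cost, which is impossible for simulation relations when $\delta\le\epsilon$.

The constants and the logarithmic factors still depend on the state dimension, and we have not studied the accuracy at which the savings become practical. The range $\delta>\epsilon^2$ remains open for zeros on the unit circle and for fixed initial states. The lower bounds do not cover interfaces that alter the input, or uncertain MDPs.

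## A Proofs of Lemma 9 and Theorem 10

**Lemma 9.** For $V\succeq H/2$ we have $G^{-1}VG^{-\top}\succeq I/2$. Poisson summation and (8) therefore give, for every $c\in\mathbb R^n$,
$$\Big|v\sum_{q\in\mathbb L}\varphi_V(q-c)-1\Big|\le\sum_{j\ne0}e^{-\pi^2s^2|j|^2}\le\alpha. \tag{13}$$
Taking $V=Q$ shows that $\sum_q\pi(q|a)\le1$. Next,
$$\varphi_Q(z)=2^{n/2}e^{-|Q^{-1/2}z|^2/4}\varphi_{2Q}(z).$$
By (8) and (13) with $V=2Q$, the truncation in (9) removes mass at most $\alpha$. The remaining mass is at least $\frac{1-\alpha}{1+\alpha}-\alpha\ge1-3\alpha$. Integrating the same identity gives
$$\mathbb P(|g|>s)\le\alpha\quad\text{for }g\sim\mathcal N(0,I_n). \tag{14}$$

By Gaussian conditioning,
$$\varphi_Q(q-a)\varphi_P(x-q)=\varphi_{P+Q}(x-a)\varphi_V(q-c),$$
where $V=(P^{-1}+Q^{-1})^{-1}\succeq H/2$ and $c$ does not depend on $q$. So (13) gives $\sum_q\varrho(q|x,a)\le1$. Finally, by (9), the joint law of $(q,x)$ off the sink is $\pi(q|a)\varphi_P(x-q)\,dx$. ∎

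**Theorem 10.** By (7), $Q=APA^\top+W-P\succeq H$. For the initial step use $a=\bar x_0$ and $\Sigma_0-P\succeq H$ in place of $Q$.

*Size.* All these covariances are $\lesssim I$. Take a norm in which $A$ is a strict contraction. Some ball of radius $\lesssim s$ in this norm contains all initial abstract states and is closed under all transitions of positive probability. The state set consists of the lattice points in this ball and the sink. The lattice cells have bounded diameter, so there are $\lesssim s^n/v=s^{2n}(\det H)^{-1/2}$ states.

*Soundness.* Given an abstract strategy, the controller generates $q_t$ with $\varrho$ and applies the input that the strategy prescribes. We claim that, given an abstract history up to $(q_t,u_t)$ that avoids the sink, $x_t\sim\mathcal N(q_t,P)$.

For $t=0$ this is Lemma 9. If it holds at time $t$, then conditionally $x_{t+1}\sim\mathcal N(Aq_t+Bu_t,P+Q)$. Lemma 9 gives the claim at time $t+1$, and also shows that $q_{t+1}$ has conditional law $\pi(\cdot|Aq_t+Bu_t)$. Thus $(q_t,u_t)$ has exactly the law of the abstract closed loop.

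At each time the sink is entered with probability at most $3\alpha$. By (7) and (14), the probability of being off the sink with $|Cx_t-Cq_t|>\epsilon$ is at most $\alpha$. With $\hat h(q)=Cq$, the failure probability over $T$ steps is at most $4\alpha T=T\delta/2$. ∎

## B Proof of Lemma 11

The solutions of (7) form a convex set that contains $(0,0)$. We construct one solution for each part of the state space and average them. Each comes from the implication
$$X=AX'\Phi+B_w\Gamma,\quad \Phi^*\Phi+\Gamma^*\Gamma\preceq\theta I\quad\Longrightarrow\quad XX^*\preceq\theta\,(AX'X'^*A^\top+W). \tag{15}$$
It holds because $X$ is $[AX'\ \ B_w]$ times a matrix of norm at most $\sqrt\theta$. If $X'=X$ and $1/2\le\theta<1$, then $(XX^*,(\theta^{-1}-1)XX^*)$ satisfies the first two conditions of (7).

**All directions.** Choose a basis adapted to $\mathcal R_1\subseteq\dots\subseteq\mathcal R_n=\mathbb R^n$, and multiply the vectors added at stage $t$ by $c^t$. Since $\mathcal R_{t+1}=A\mathcal R_t+\operatorname{im}B_w$, the basis matrix satisfies $X=AX\Phi+B_w\Gamma$ with $\Phi,\Gamma=O(c)$. For a small constant $c$, (15) gives $\bar P:=XX^\top\succ0$ with
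$$2\bar P\preceq A\bar PA^\top+W. \tag{16}$$
Thus $(\sigma^2\bar P,\sigma^2\bar P)$ is a certificate at a level $\lesssim\sigma$.

**The subspace $\mathcal V_+$.** Choose a basis matrix $X$ of $\mathcal V_+$ in which the map $\Phi$ of (6) has norm less than one. Shrinking $X$ leaves the matrix of $\Phi$ unchanged and shrinks that of $\Gamma$. So (15) applies with a constant $\theta\in[1/2,1)$. Since $CX=0$, we obtain a certificate at level $0$ whose $H$ is a constant multiple of $XX^\top$.

**A block on the unit circle.** Let $b_1,\dots,b_k$ be its basis, so that $Jb_j=\lambda b_j+b_{j+1}$ with $b_{k+1}=0$. Put $L:=\sigma^{-2/(2k+1)}$. For $\mu=\lambda(1+i/L)$, $i=1,\dots,k$, define
$$b(\mu):=\sum_{j=1}^k(\mu-\lambda)^{k-j}b_j,\qquad x(\mu):=b(\mu)-(\mu-\lambda)^k(\mu I-A)^{-1}b_1 .$$
We have $(\mu-J)b(\mu)=(\mu-\lambda)^kb_1$, so (5) gives
$$\mu\,x(\mu)=Ax(\mu)+B_wFb(\mu).$$
Stability of $A$ gives $|x(\mu)-b(\mu)|\lesssim L^{-k}$, and hence $|Cx(\mu)|\lesssim L^{-k}$.

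Take $X=cL^{-1/2}x(\mu)$, with a constant $c$ such that $c|Fb(\mu)|\le1$. Then (15) applies with $\Phi=1/\mu$ and $\Gamma=cL^{-1/2}Fb(\mu)/\mu$, for which
$$|\Phi|^2+|\Gamma|^2\le\frac{1+1/L}{|\mu|^2}\le\frac1{1+1/L}.$$
So $(XX^*,XX^*/L)$ is a Hermitian solution of (7) at a level $\lesssim L^{-k-1/2}=\sigma$.

**Averaging.** Average all these solutions. The result is real, because nonreal blocks come in conjugate pairs. After multiplication by a small constant, it has level $\sigma$ and satisfies $2P\preceq\Sigma_0$.

The resulting $H$ satisfies $H\gtrsim\sigma^2I$ and $H\gtrsim L^{-2}x(\mu)x(\mu)^*$ for each block and each $\mu$. Since $L^{-1}|x(\mu)-b(\mu)|\lesssim\sigma$, also $H\gtrsim L^{-2}b(\mu)b(\mu)^*$. The $k$ vectors $b(\mu)$ arise from the vectors $(\lambda/L)^{k-j}b_j$ through the fixed invertible Vandermonde matrix $(i^{k-j})$. Therefore
$$H\gtrsim\sum_jL^{2(j-k-1)}b_jb_j^* .$$

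Altogether, $H$ dominates a constant multiple of a matrix that is diagonal in the coordinates $(y,\xi)$. The square roots of its entries are $1$ on $\mathcal V_+$, $L^{j-k-1}$ on the unit-circle blocks, and $\sigma$ on the other $p+n_{\rm lock}+n_{\rm in}$ coordinates. Their product is $\sigma^\kappa$. Decreasing $H$ preserves (7), which gives the last claim. ∎

## C Proofs of the upper bounds

**Theorem 5(a).** Apply Theorem 10 to the certificate of Lemma 11 with $\sigma=\epsilon/s$, and use $\kappa\le n$.

**Theorem 5(b).** With the diagonal $H$ of Lemma 11, we can take $\mathbb L$ rectangular in the coordinates $(y,\xi)$. Along each coordinate of $\mathcal V_-$, increase the spacing to its largest integer multiple not exceeding $c\delta$. Leave it unchanged if it already exceeds $c\delta$. After each draw from $\varrho$, round to this sublattice by adding a vector $\beta\in\mathcal V_-$ with $|\beta|\lesssim c\delta$. The abstract transition law is the image of $\pi$ under this rounding. Counting as in Appendix A gives
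$$\lesssim\ell^{3n}\epsilon^{-p-n_{\rm lock}}\max(\epsilon,\delta)^{-n_{\rm in}}$$
states.

The controller applies $\varrho$ to a virtual state $\tilde x$. This state starts at $x_0$, follows (1) with a disturbance $\tilde w$, and is shifted by $\beta$ whenever $q$ is. The shift leaves $\tilde x-q$ unchanged. Hence the induction in Appendix A applies to $\tilde x$, provided that $\tilde w_t$ is standard Gaussian given the past.

While $e_t:=\tilde x_t-x_t\in\mathcal V_-$, put $\gamma_t=Fe_t$. The controller recovers $w_t$ from $x_{t+1}$ and draws $\tilde w_t$ from the maximal coupling of van Huijgevoort & Haesaert (2020). Under this coupling $\tilde w_t$ is standard Gaussian, and
$$\mathbb P(\tilde w_t=w_t+\gamma_t)=2\operatorname{cdf}(-|\gamma_t|/2)\ge1-|\gamma_t|,$$
where $\operatorname{cdf}$ is the standard normal distribution function. After the first failure of this equality, take $\tilde w=w$.

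Before that failure, (5) gives $e_{t+1}=Je_t+\beta\in\mathcal V_-$. Thus $C\tilde x_t=y_t$ and $|\gamma_t|\lesssim c\delta$. For small $c$, the additional failure probability is at most $\delta/2$ per step.

**Theorem 6.** The spaces $\mathcal H_t$ increase, satisfy $\mathcal H_{t+1}=\ker C\cap(A\mathcal H_t+\operatorname{im}B_w)$, and are constant from $t=n$ on. Choose and scale a basis adapted to them as in the derivation of (16). Let $X_t$ consist of the basis vectors of $\mathcal H_t$. Then $CX_t=0$, and (15) gives $2X_{t+1}X_{t+1}^\top\preceq AX_tX_t^\top A^\top+W$. Define
$$P_t:=\tfrac12(X_tX_t^\top+\sigma^2\bar P),\qquad Q_{t+1}:=AP_tA^\top+W-P_{t+1}.$$
By (16), $Q_{t+1}\succeq P_{t+1}$.

The controller draws $g\sim\mathcal N(0,I)$ once and works with $\tilde x_t:=x_t+A^tP_0^{1/2}g$, which also obeys (1). It starts at $q_0=x_0$ and uses Lemma 9 at time $t\ge1$ with $(P,H,Q)=(P_t,P_t,Q_t)$. The abstract state includes the counter $\min(t,n)$.

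As before, $\tilde x_t\sim\mathcal N(q_t,P_t)$ off the sink. Outside events of the form (14), both $|C(\tilde x_t-q_t)|$ and $|C(\tilde x_t-x_t)|$ are $\lesssim\sigma s$. For $\sigma=c\epsilon/s$ with $c$ small, the failure probability over $T$ steps is thus at most $4\alpha T+\alpha\le T\delta$.

To count states, let $\Pi_t$ be the orthogonal projector onto $\mathcal R_t$. We have $P_t+Q_t\lesssim\Pi_t+\sigma^2I$ and $A\mathcal R_t\subseteq\mathcal R_{t+1}$. So for $1\le t<n$, the reachable lattice points and their cells lie in $|\mathbb U|^t$ ellipsoids of volume $\lesssim s^n\sigma^{n-\dim\mathcal R_t}$. For the counter value $n$, they lie in an invariant ball of volume $\lesssim s^n$. A cell at stage $t$ has volume $\gtrsim s^{-n}\sigma^{n-\dim\mathcal H_t}$. The total number of states is $\lesssim s^{2n}\sigma^{-\kappa_0}\lesssim\ell^{3n}\epsilon^{-\kappa_0}$. ∎

## D Proofs of Lemmas 12 and 13

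**Lemma 12.** Let $D\in\mathcal F_t$. Consider the strategy that plays a nonzero input at time $t$ if $D$ does not occur, and plays $0$ in all other cases. On $D$, its run has the same law as the zero-input run. Couple it to a controller for $M$ by soundness, with horizon $T+n+1$.

Let $y$ be the zero-input response to the initial state and disturbances of this closed loop, and put $D':=\{u_0=\dots=u_t=0\}$. The event $D'$ is independent of $w_t,w_{t+1},\dots$, so $|\mathbb E[f(y)1_{D'}]|\lesssim\eta$.

Outside the failure event, $D$ and $D'$ coincide, and if they occur then the actual output is $y$. The two pointwise bounds preceding (10) and tameness give
$$\big|\mathbb E[f(\bar y)1_D]-\mathbb E[f(y)1_{D'}]\big|\lesssim\eta .$$
Hence $|\mathbb E[f(\bar y)1_D]|\lesssim\eta$, uniformly in $D$. Apply this to the events on which $\mathbb E[f(\bar y)\mid\mathcal F_t]$ is positive and negative. ∎

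**Lemma 13.** Here $\eta\lesssim\epsilon$ and $2k\le L\le T_1$. Let $\nu_j$ be the row of $B_w^\perp$ that gives the $j$-th equation of the block. Then $\nu_j(e_{t+1}-Ae_t)$ equals $r_{t,j}$ plus a linear function of $(Ce_t,Ce_{t+1})$. Since $\nu_jB_w=0$, (11) and (12) give
$$\mathbb E|r_{t,j}-\nu_j\zeta_{t+1}|\lesssim\epsilon,\qquad t<T. \tag{17}$$

For deterministic vectors $a_t$, $0\le t\le T$, we also have
$$\mathbb E\Big|\sum_ta_t^\top e_t\Big|\lesssim\Big(\sum_t|a_t|^2\Big)^{1/2}+\epsilon\sum_t|a_t|. \tag{18}$$
To see this, expand $m_t$ by (12) and $x_t$ by (1), and use $\sum_t\|A^t\|<\infty$. The $\zeta_t$ are mutually orthogonal, and so are the $w_t$. The two sums are bounded separately, so their joint law is irrelevant.

*Summation by parts.* Fix $t_*\in[T_1,2T_1]$ and a smooth function $\psi$ supported in $(-1,2)$. Define
$$\phi^0_t:=\psi\big((t-t_*)/L\big),\qquad \phi^j_t:=\phi^{j-1}_{t-1}-\phi^{j-1}_t .$$
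For $j\le k$, the sequence $\phi^j$ is supported on $\lesssim L$ times in $[0,T)$, and $|\phi^j_t|\lesssim L^{-j}$. Put $z^j_t:=\lambda^{j-t}\xi_j(e_t)$ and $z^0_t:=0$. Then
$$z^j_{t+1}-z^j_t-z^{j-1}_t=\lambda^{j-t-1}r_{t,j}.$$
Multiplying by $\phi^{j-1}_t$ and summing over $t$ and $j$ gives a telescoping sum:
$$\sum_t\sum_{j=1}^k\phi^{j-1}_t\lambda^{j-t-1}r_{t,j}=\sum_t\phi^k_tz^k_t .$$
By (18), the right side has first absolute moment $\lesssim L^{1/2-k}+\epsilon\lesssim L\epsilon$. By (17), the martingale differences
$$\Delta_t:=\sum_{j=1}^k\phi^{j-1}_t\lambda^{j-t-1}\nu_j\zeta_{t+1}$$
therefore satisfy $\mathbb E|\sum_t\Delta_t|\lesssim L\epsilon$.

*Square function.* A finite real martingale with final value $Z$ and square function $S$ satisfies $\mathbb P(S>a)\le3\,\mathbb E|Z|/a$ for all $a>0$ (Burkholder 1973, Thm. 3.1). Integration gives $\mathbb ES^{1/2}\lesssim(\mathbb E|Z|)^{1/2}$. We apply this to the real and imaginary parts of $\sum_t\Delta_t$ and use Hölder's inequality:
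$$\sum_{t_*\le t\le t_*+L}\mathbb E|\Delta_t|^{1/2}\lesssim L^{3/4}(L\epsilon)^{1/2}=L\,(L^{1/2}\epsilon)^{1/2}. \tag{19}$$

*Separating the coordinates.* For $i=1,\dots,k$, choose $\psi$ with $\psi(\tau)=\tau^{i-1}$ on $[-1/2,1]$. For $t_*\le t\le t_*+L$ we then have $\phi^{j-1}_t=0$ when $j>i$, and $|\phi^{i-1}_t|=(i-1)!\,L^{1-i}$. Hence
$$L^{1-i}|\nu_i\zeta_{t+1}|\lesssim|\Delta_t|+\sum_{j<i}L^{1-j}|\nu_j\zeta_{t+1}| .$$
Induction on $i$ with (19) yields
$$\sum_{t_*\le t\le t_*+L}\mathbb E\big|\nu_i\zeta_{t+1}/(\epsilon L^{i-1/2})\big|^{1/2}\lesssim L .$$
Since $\epsilon L^{i-1/2}=L^{i-k-1}\ge\epsilon$, (17) lets us replace $\nu_i\zeta_{t+1}$ by $r_{t,i}$. Covering $[T_1,2T_1)$ by $\lesssim T_1/L$ such windows proves the lemma. ∎

## E Proofs of the lower bounds

By controllability, the law of $x_{t+n}$ given $x_0,\dots,x_t$ is Gaussian with a fixed nonsingular covariance. Any selection of its coordinates therefore has a density $\lesssim1$.

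**Theorem 5(a).** Take $T_1$ and $T$ as in Lemma 13. Put $K:=\lfloor T_1/n\rfloor$ and $t_i:=T_1+in$. Define a linear map $Y(x,x')$ with the following entries and scales:

- the output, locked and minimum-phase coordinates of $x'$, each with scale $\epsilon$;
- for each unit-circle block, the entries of $\xi(x')-J^n\xi(x)$, the $j$-th with scale $L^{j-k-1}$.

For a conjugate pair of blocks we use the real and imaginary parts of one of them. Denote the real entries by $Y_1,\dots,Y_h$ and their scales by $\sigma_1,\dots,\sigma_h$. Then $\prod_c\sigma_c=\epsilon^\kappa$.

For a unit-circle block,
$$\xi(e_{t+n})-J^n\xi(e_t)=\sum_{i=0}^{n-1}J^{n-1-i}r_{t+i}.$$
The matrix $J$ is lower triangular and the scales increase with $j$. So Lemma 13, together with (11) and Jensen's inequality, gives
$$\mathbb E\sum_{i<K}\sum_{c\le h}\big|Y_c(e_{t_i},e_{t_{i+1}})/\sigma_c\big|^{1/2}\lesssim K .$$
With probability at least $1/2$, the double sum is thus at most $c_1K$ for a constant $c_1$. The set of vectors in $\mathbb R^{hK}$ that obey this bound has volume at most
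$$\epsilon^{\kappa K}e^{c_1K}\Big(\int_{\mathbb R}e^{-|z|^{1/2}}dz\Big)^{hK}=\big(4^he^{c_1}\epsilon^\kappa\big)^K .$$

The vector $(Y(m_{t_i},m_{t_{i+1}}))_{i<K}$ takes at most $N^{K+1}$ values. By successive conditioning, the vector $(Y(x_{t_i},x_{t_{i+1}}))_{i<K}$ has a density of at most $c_2^K$. With probability at least $1/2$, the latter lies in one of $N^{K+1}$ translates of the set above. Hence
$$\tfrac12\le N^{K+1}(c_3\epsilon^\kappa)^K .$$
This gives $N\gtrsim\epsilon^{-\kappa}\epsilon^{\kappa/(K+1)}$. The last factor tends to one because $K\gtrsim\epsilon^{-2/3}$.

**Theorem 5(b).** Take $T=\lceil c\ell^2\rceil$ with $c$ so large that $\|J^T|_{\mathcal V_-}\|\le\delta$. Then $\eta\lesssim\ell^3\max(\epsilon,\delta)$. By (11), with probability at least $0.9$ the minimum-phase coordinates of $x_T$ are within $O(\eta)$ of a function of $q_T$. Outside the failure event, $|y_T-\hat h(q_T)|\le\epsilon$.

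A locked chain can be solved from either end. The vector of locked coordinates of $x_T$ is therefore equal both to a fixed linear function $f_-$ of $y_{T-n},\dots,y_T$ and to a fixed linear function $f_+$ of $y_T,\dots,y_{T+n}$. Consequently $|f_-(\hat y)-f_+(\hat y)|\lesssim\epsilon$ with probability at least $1-3T\delta$.

Given $q_T$, the vectors $f_-(\hat y)$ and $f_+(\hat y)$ are independent. For each abstract state, fix the value of $f_+(\hat y)$ that maximizes the conditional probability of the last event. This defines a function $g$ with $|f_-(\hat y)-g(q_T)|\lesssim\epsilon$ with probability at least $1-3T\delta$. Moreover, $|f_-(y)-f_-(\hat y)|\lesssim\epsilon$ outside the failure event.

So with probability at least $1/2$, the output, locked and minimum-phase coordinates of $x_T$ lie in one of $N$ boxes of volume $\lesssim\epsilon^{p+n_{\rm lock}}\eta^{n_{\rm in}}$. Their joint density is bounded, so $N\gtrsim\epsilon^{-p-n_{\rm lock}}\eta^{-n_{\rm in}}$.

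**Theorem 6.** Take $T=n$, so that $\eta\lesssim\epsilon$. Fix $t\le n$ and $c\perp\mathcal H_t$. The linear functional $c^\top(x_t-A^tx_0)$ of $w_0,\dots,w_{t-1}$ vanishes whenever $y_i=CA^ix_0$ for all $i\le t$. Hence $c^\top x_t$ is a fixed affine function of $y_1,\dots,y_t$, and (11) applies.

With probability at least $1/2$, the projection of $x_t$ onto $\mathcal R_t\cap\mathcal H_t^\perp$ thus lies in one of $N$ balls of radius $\lesssim\epsilon$. This projection is a nondegenerate Gaussian vector of dimension $\dim\mathcal R_t-\dim\mathcal H_t$. Maximizing over $t$ gives $N\gtrsim\epsilon^{-\kappa_0}$. ∎

## F Proof of Theorem 7

We show that every simulation relation yields a controlled-invariant set for (4). Let $S$ be the closed convex hull of all differences $x-x'$ of two states related to a common abstract state. Then $|Ce|\le2\epsilon$ on $S$.

Let $e=x-x'$ be such a difference. Glue the two couplings for the input $0$ along the abstract successor. This gives standard Gaussian vectors $w,w'$ such that, with probability at least $1-2\delta$, the difference $w-w'$ lies in the closed convex set $\{\gamma:Ae+B_w\gamma\in S\}$. Let $\gamma_0$ be the point of least norm in this set.

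We now use a half-space argument, as in Bhagoji et al. (2019). If $\gamma_0\ne0$, the set lies in $\{\gamma:\theta^\top\gamma\ge|\gamma_0|\}$ with $\theta=\gamma_0/|\gamma_0|$. The event above then forces $\theta^\top w\ge|\gamma_0|/2$ or $\theta^\top w'\le-|\gamma_0|/2$. Hence $1-2\delta\le2\operatorname{cdf}(-|\gamma_0|/2)$, which gives $|\gamma_0|\le c\delta$.

The set of all $e$ with $Ae+B_w\gamma\in S$ for some $|\gamma|\le c\delta$ is closed and convex, so it contains $S$. Every $e\in S$ therefore starts a trajectory of (4) with $|\gamma_t|\le c\delta$ and $|Ce_t|\le2\epsilon$ for all $t$. Observability gives $|e|\lesssim\epsilon+\delta$.

The states related to one abstract state thus form a set of volume $\lesssim(\epsilon+\delta)^n$. Under zero input, $x_n$ has a bounded density and is related to some abstract state with probability at least $1-(n+1)\delta\ge1/2$. The number of abstract states is therefore $\gtrsim(\epsilon+\delta)^{-n}$. ∎
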